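# Consistency of Weighted Voting Schemes with and without Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency theorems for convex risk minimization over weighted votes assume a base class of finite VC dimension and a slowly growing total weight $\lambda_n$. We ask whether the second restriction is needed. For every number of classes we construct one fixed base class of VC dimension at most seven for which the constrained comparison method is strongly consistent whenever the inputs have a density, however fast $\lambda_n$ tends to infinity. Its maximum margin vote fits every noisy label and still attains the Bayes error. We then prove that, with two classes, no symmetric base class of finite VC dimension can do this for all distributions. Universal consistency always forces $\lambda_n=o(n)$, and this bound is sharp.

**Keywords:** multiclass classification, consistency, weighted voting, constrained comparison method, maximum margin, benign overfitting

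## 1. Introduction

We study how much regularization a weighted vote of simple classifiers needs in order to be consistent.

Let $(X,Y)$ take values in $\mathcal X\times\{1,\dots,K\}$, where $\mathcal X\subseteq\mathbb R^d$. Write $\mu$ for the law of $X$ and $q_c(x)=\mathbb P\{Y=c\mid X=x\}$. A classifier $h$ has error $\mathcal R(h)=\mathbb P\{h(X)\ne Y\}$, and the least possible error is $\mathcal R^*=1-\mathbb E\max_cq_c(X)$. We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$.

Encode a label $a$ by the vector $T(a)$ with components $T_c(a)=KI_{\{a=c\}}-1$. It belongs to $\Omega=\{\mathbf v\in\mathbb R^K:\sum_cv_c=0\}$. Given a set $\mathcal H$ of base classifiers, let $\mathcal F_\lambda$ consist of the finite sums

$$\mathbf f=\sum_j\beta_jT(h_j(\cdot)),\qquad h_j\in\mathcal H,\quad\beta_j>0,\quad\sum_j\beta_j=\lambda .$$

We call $\mathbf f$ a *vote* of *weight* $\lambda$, and the $h_j$ its *voters*. The vote predicts a label $C(\mathbf f)(x)$ that maximizes $f_c(x)$. For a convex loss $\phi$, the constrained comparison method (Lee et al., 2004; Zhang, 2004) chooses

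$$\hat{\mathbf f}_n\in\arg\min_{\mathbf f\in\mathcal F_{\lambda_n}}\mathcal E_n(\mathbf f),\qquad \mathcal E_n(\mathbf f)=\frac1n\sum_{i=1}^n\sum_{c\ne Y_i}\phi(-f_c(X_i)).\tag{1}$$

The minimum is attained, since $\mathcal H$ has finitely many restrictions to the sample. The *margin* of a vote of weight $\lambda$ is

$$\gamma(\mathbf f)=\lambda^{-1}\min_i\min_{c\ne Y_i}\,(-f_c(X_i)),$$

and $\gamma_n$ denotes the largest margin of a vote. A vote with positive margin makes no training error. For $K=2$, scheme (1) is regularized boosting, and letting $\lambda\to\infty$ on a separable sample leads to maximum margin votes (Rosset et al., 2004).

Lugosi and Vayatis (2004) proved consistency of (1) for $K=2$, and Chen and Sun (2006) did so for general $K$. They take a sufficiently rich class of finite VC dimension and require $\lambda_n\to\infty$ and

$$\lambda_n\phi'(-(K-1)\lambda_n)\sqrt{\ln n/n}\to0 .$$

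For the exponential loss this permits only logarithmic growth. In Zhang and Yu (2005) and Bartlett and Traskin (2007), early stopping plays the same role.

Whether such a restriction is necessary is an old question about boosting (see Breiman, 2004). Jiang (2002) gives one-dimensional examples where unlimited boosting is inconsistent. Related negative results hold for other interpolating rules (Rakhlin and Zhai, 2019; Ji et al., 2021). Wyner et al. (2017) argue from experiments that boosting can instead confine the noise to tiny regions. Such behavior has been proved in fixed dimension for singular kernels (Devroye et al., 1998) and for kernels that change with $n$ (Haas et al., 2023). Precise analyses of interpolating boosting let the number of features grow with $n$ (Liang and Sur, 2022; Su et al., 2026). For a fixed VC class, Alon et al. (2023) and da Cunha et al. (2026) study which samples can be fitted with a given margin, but not the error that results from fitting noise.

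This leaves two questions. Can a fixed VC class make regularization unnecessary on a large family of noisy distributions? Can it do so on all distributions? To our knowledge neither has been settled. We show that the answers are yes and no.

1. For every $K$ and $d$ there is a class of decision trees, of VC dimension at most seven, for which (1) is strongly consistent for **every** sequence $\lambda_n\to\infty$, provided only that $\mu$ has a density. Maximum margin votes are also strongly consistent, and $1/(n\gamma_n)\to\mathcal R^*$ (Theorem 3.4).
2. For $K=2$ and **every** symmetric class of finite VC dimension, some distribution defeats all minimizers with $\lambda\ge\rho n$, for any given $\rho>0$, and all votes of nearly maximal margin (Theorem 4.5).

Consequently, in binary classification, the schedules that give universal consistency for some such class are exactly those with $\lambda_n\to\infty$ and $\lambda_n=o(n)$. The negative result is proved only for $K=2$. Our results concern (1) and margin maximization, and do not cover AdaBoost with its usual step size.

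Section 2 gives a criterion for consistency that does not rely on uniform convergence. Section 3 constructs the base class and proves the positive result. Section 4 proves the negative result.

## 2. Controlling Classification Error by a Modified Loss

A vote that fits noise has very different empirical and true risks. We shall separate it into a piecewise constant part and a part concentrated near the sample. The first part nearly minimizes a different convex loss, and this section shows that this suffices.

The following assumption is in force throughout. It holds for $\phi(u)=e^{-u}$ and $\phi(u)=\ln(1+e^{-u})$.

**Assumption 2.1** *The function $\phi$ is convex and differentiable, and $\phi(u)\to0$ and $-e^u\phi'(u)\to1$ as $u\to\infty$.*

It follows that $\phi'<0$ everywhere and $\phi(u)/|\phi'(u)|\to1$ as $u\to\infty$.

Call $\chi:\mathbb R\to[0,\infty)$ *admissible* if it is convex and nondecreasing, tends to $0$ at $-\infty$, and has a positive derivative at every point of $[0,\infty)$. For $\mathbf p\in[0,\infty)^K$ put

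$$W_\chi(\mathbf p,\mathbf g)=\sum_yp_y\sum_{c\ne y}\chi(g_c),\qquad W^*_\chi(\mathbf p)=\inf_{\mathbf g\in\Omega}W_\chi(\mathbf p,\mathbf g),\qquad \mathcal E^*_\chi=\mathbb EW^*_\chi(\mathbf q(X)).$$

The first lemma is a stable form of the known calibration of constrained comparison losses (Zhang, 2004; Tewari and Bartlett, 2007).

**Lemma 2.2** *Let nonnegative nondecreasing functions $\chi_n$ converge pointwise to an admissible $\chi$. Let $\mathbf p^n\in[0,\infty)^K$ converge to a probability vector $\mathbf q$, and let $\mathbf g^n\in\Omega$. Then*

$$\liminf_n W_{\chi_n}(\mathbf p^n,\mathbf g^n)\ge W^*_\chi(\mathbf q).$$

*If $W_{\chi_n}(\mathbf p^n,\mathbf g^n)\to W^*_\chi(\mathbf q)$ and $\mathbf f^n-\mathbf g^n\to0$, then for large $n$ every label maximizing $f^n_c$ also maximizes $q_c$.*

**Proof.** By monotonicity, $\chi_n\to\chi$ locally uniformly. Also $\chi(t)\to\infty$ as $t\to\infty$. Hence, when $W_{\chi_n}(\mathbf p^n,\mathbf g^n)$ is bounded, $g^n_c$ is bounded above for each $c$ with $q_c<1$.

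If some $q_c=1$, then $W^*_\chi(\mathbf q)=0$ and the first claim is clear. Otherwise, along a subsequence realizing a finite lower limit, all components are bounded above. They sum to zero, so $\mathbf g^n$ is bounded, and passing to a limit point proves the claim.

For the second claim, suppose $q_a<q_b$ and $a$ maximizes $f^n_c$ infinitely often. Along these indices $g^n_a$, and hence every component of $\mathbf g^n$, is bounded above. A limit point $\mathbf g$ minimizes $W_\chi(\mathbf q,\cdot)$ and satisfies $g_a=\max_cg_c\ge0$. Raising $g_b$ and lowering $g_a$ at unit speed has right derivative

$$(1-q_b)\chi'_+(g_b)-(1-q_a)\chi'(g_a)\le(q_a-q_b)\chi'(g_a)<0,$$

which contradicts minimality. ■

Let $\mathcal D_n$ be deterministic finite Borel partitions of $\mathcal X$ with $o(n)$ cells, whose largest diameter tends to zero. Write $P(D,c)=\mathbb P\{X\in D,Y=c\}$, and let $P_n(D,c)$ be the corresponding sample frequency. Almost surely,

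$$\sum_{D\in\mathcal D_n}\sum_c|P_n(D,c)-P(D,c)|\to0.\tag{2}$$

Indeed, the sum has mean at most $\sqrt{K|\mathcal D_n|/n}$, and changing one observation changes it by at most $2/n$. The inequality of McDiarmid (1989) and the Borel–Cantelli lemma give (2).

For sets $\mathcal I_n\subseteq\{1,\dots,n\}$ with $|\mathcal I_n|/n\to1$, define

$$S_n(\chi,\mathbf g)=\frac1n\sum_{i\in\mathcal I_n}\sum_{c\ne Y_i}\chi(g_c(X_i)).$$

**Lemma 2.3** *Fix a sample sequence satisfying (2), and let $\chi_n\to\chi$ be as in Lemma 2.2. If $\mathbf g^n:\mathcal X\to\Omega$ is constant on each cell of $\mathcal D_n$, then $\liminf S_n(\chi_n,\mathbf g^n)\ge\mathcal E^*_\chi$. If moreover*

$$\limsup S_n(\chi_n,\mathbf g^n)\le\mathcal E^*_\chi\qquad\text{and}\qquad\mathbf f^n-\mathbf g^n\to0\ \text{ in }\mu\text{-measure},$$

*then $\mathcal R(C(\mathbf f^n))\to\mathcal R^*$. The same holds along any subsequence.*

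**Proof.** On a cell $D$ of positive measure set

$$p^n_c=\frac{|\{i\in\mathcal I_n:X_i\in D,\ Y_i=c\}|}{n\mu(D)}.$$

The cell averages of $\mathbf q$ converge to $\mathbf q$ in $L^1(\mu)$, because uniformly continuous functions are dense there. By (2), so does $\mathbf p^n$.

It suffices to argue along a subsequence on which $\mathbf p^n\to\mathbf q$ almost everywhere. Put $w_n=W_{\chi_n}(\mathbf p^n,\mathbf g^n)$ and $w=W^*_\chi(\mathbf q)$. Then $\int w_n\,d\mu\le S_n(\chi_n,\mathbf g^n)$. Lemma 2.2 and dominated convergence give $\int(w-w_n)_+\,d\mu\to0$, which proves the first claim.

Under the additional hypotheses, $w_n\to w$ in $L^1(\mu)$. Along a further subsequence, $w_n\to w$ and $\mathbf f^n-\mathbf g^n\to0$ almost everywhere. By Lemma 2.2, at almost every $x$ the prediction is eventually a most probable label. Dominated convergence now gives the second claim. ■

**Example 2.4** We use three kinds of admissible function:

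$$\psi(t)=\phi(-t),\qquad \psi_\kappa(t)=\min_{s\ge0}\{\psi(t-s)+\kappa s\}\quad(\kappa>0),\qquad \omega(t)=(1+t)_+ .$$

The function $\psi_\kappa$ follows $\psi$ until its slope reaches $\kappa$, and then continues linearly. Thus $\psi_\kappa\to\psi$ as $\kappa\to\infty$. Its tangent at $-M$ shows that

$$\kappa M\,\omega(t/M)\le\psi_\kappa(t)\qquad\text{when }M>0,\ \kappa=|\phi'(M)|.\tag{3}$$

By definition, $\psi_\kappa(t)\le\psi(u)+\kappa(t-u)_+$ for all $t,u$. Therefore

$$S_n(\psi_\kappa,\mathbf g)\le\mathcal E_n(\mathbf f)+\kappa\,\delta_n(\mathbf f,\mathbf g),\qquad \delta_n(\mathbf f,\mathbf g):=\frac1n\sum_{i\in\mathcal I_n}\sum_c\big(g_c(X_i)-f_c(X_i)\big)_+.\tag{4}$$

Finally, $W_\omega(\mathbf q,\mathbf g)\ge(1-\max_cq_c)\sum_c(1+g_c)$, with equality when $\mathbf g$ encodes a most probable label. Hence $\mathcal E^*_\omega=K\mathcal R^*$.

## 3. Consistency without Regularization

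In this section $\mathcal X=[0,1)^d$. An increasing smooth change of each coordinate transfers the results to $\mathbb R^d$.

Giving each example a private feature turns a hard margin problem into a soft margin problem (Freund and Schapire, 1999; see also Shamir, 2022). We arrange that one fixed VC class supplies such features at every sample size. Its trees are built from a hierarchy of cubes that, for each $n$, skips the volume $1/n$ on almost all of the space.

Let $\Pi_0=\{\mathcal X\}$. At step $k\ge1$, choose a largest cube $Q_k\in\Pi_{k-1}$ and divide it into half-open cubes of side $K^{-k}$, called its *children*. Leave the other cubes unchanged, and call the resulting partition $\Pi_k$. The members of $\Pi_k$ are precisely the cubes divided in the next $|\Pi_k|$ steps. In particular, every cube is eventually divided, and the largest diameter in $\Pi_k$ tends to zero.

Cut each cube $Q$ along the first coordinate into $K$ congruent *slices* $Q^1,\dots,Q^K$. Each slice is a union of children of $Q$. Let $\mathcal H$ consist of all classifiers that are constant on each of the four sets

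$$A,\qquad Q^j\setminus A,\qquad Q\setminus Q^j,\qquad\mathcal X\setminus Q,\tag{5}$$

for some cube $Q$, slice $Q^j$ and child $A\subseteq Q^j$. This is a countable class of decision trees with at most $4d+3$ leaves. A *step function* will mean a function constant on the cubes of some $\Pi_k$.

**Lemma 3.1** *The following statements hold.*

*(a) There is a Borel injection $\mathcal X\to\mathbb R$ such that, in the induced order, all cubes and slices are intervals. Each $h\in\mathcal H$ changes value at most six times in this order. Hence, for each $c$, the sets $\{h=c\}$ have VC dimension at most seven.*

*(b) The sets $\mathcal F_\lambda$ increase with $\lambda$. If $A$ is a cube or a slice and $0\ne\mathbf v\in\Omega$, then $\mathbf vI_A$ is a vote of weight at most $\|\mathbf v\|_\infty$.*

*(c) For every distribution and admissible $\chi$, the infimum of $\mathbb E\sum_{c\ne Y}\chi(g_c(X))$ over $\Omega$-valued step functions is $\mathcal E^*_\chi$. The infimum of $\mathcal R$ over step classifiers is $\mathcal R^*$.*

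**Proof.** (a) Assign $[0,1]$ to $\mathcal X$. Recursively assign to the children of a cube disjoint closed subintervals of its interval, of at most half its length, arranged slice by slice. Map $x$ to the common point of the intervals assigned to the cubes containing $x$. Three nested intervals allow at most six changes of value, so no eight points can be labeled alternately.

(b) The constant classifiers belong to $\mathcal H$ and $\sum_aT(a)=0$, which gives the first claim. Averaging over $b$ the classifier equal to $a$ on $A$ and to $b$ elsewhere gives $T(a)I_A\in\mathcal F_1$. Now write $\mathbf v=\sum_aK^{-1}(v_a-\min_cv_c)T(a)$.

(c) On a cube, the infimum over constants is $W^*_\chi$ evaluated at the average of $\mathbf q$. These averages converge to $\mathbf q$ almost everywhere along $\Pi_k$, and $W^*_\chi$ is bounded and upper semicontinuous on probability vectors. The same argument applies to $1-\max_cq_c$. ■

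In the next two lemmas, $\mu$ has a density. Let $k=k(n)$ be the least positive integer with $K^{kd}\ge n$, and let $\mathcal D_n$ consist of the slices of the cubes in $\Pi_k$. Call the children of these cubes *small*, and let $A_n(x)$ be the small cube containing $x$. Let $\mathcal I_n$ index the sample points that are alone in their small cubes.

**Lemma 3.2** *We have $|\mathcal D_n|=o(n)$ and, almost surely, $|\mathcal I_n|/n\to1$. For any weights $\lambda_n$ and votes $\mathbf f^n\in\mathcal F_{\lambda_n}$, there are $\Omega$-valued functions $\mathbf g^n$, constant on the cells of $\mathcal D_n$, such that*

$$\delta_n(\mathbf f^n,\mathbf g^n)\le\frac{K\lambda_n}{n},\qquad \frac n{\lambda_n}(\mathbf f^n-\mathbf g^n)\to0\ \text{ in }\mu\text{-measure}.\tag{6}$$

**Proof.** Since $\operatorname{vol}(Q_j)\to0$,

$$|\Pi_k|\le\sum_{j\le k}\operatorname{vol}(Q_j)K^{jd}=o(K^{kd})=o(n).$$

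For fixed $l$, we have $n\operatorname{vol}(A_n(x))\le K^{-ld}$ outside $Q_{k+1}\cup\dots\cup Q_{k+l}$, and the volume of this union tends to zero. Thus $n\operatorname{vol}(A_n(\cdot))\to0$ in Lebesgue measure. The ratio $\mu(A_n(\cdot))/\operatorname{vol}(A_n(\cdot))$ has Lebesgue integral one. Markov's inequality and absolute continuity therefore give

$$n\mu(A_n(\cdot))\to0\quad\text{in }\mu\text{-measure}.\tag{7}$$

Hence $\mathbb P\{1\notin\mathcal I_n\}\le\mathbb E\min\{1,n\mu(A_n(X))\}\to0$. Changing one observation changes $|\mathcal I_n|$ by at most two, so $|\mathcal I_n|/n\to1$ almost surely by McDiarmid's inequality.

Every $h\in\mathcal H$ agrees, outside at most one small cube, with a classifier $h^\circ$ that is constant on the cells of $\mathcal D_n$. To see this, consider the cube $Q$ in (5). If it was divided by step $k$, take $h^\circ=h$. If $Q\in\Pi_k$, change $h$ only on $A$. Otherwise $Q$ lies in a small cube, outside which $h$ is constant.

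Obtain $\mathbf g^n$ by replacing each voter $h$ of $\mathbf f^n$ with $h^\circ$. Each replacement affects at most one point indexed by $\mathcal I_n$, which gives the first part of (6). For every $\varepsilon>0$,

$$\int_{\{n\mu(A_n(x))\le\varepsilon\}}\|\mathbf f^n-\mathbf g^n\|_\infty\,d\mu\le K\lambda_n\varepsilon/n.$$

Together with (7), this gives the second part. ■

The next lemma shows that the constant $K$ in (6) can be attained asymptotically. This is the purpose of the slices.

**Lemma 3.3** *Fix a sample sequence with distinct inputs, satisfying (2) and $|\mathcal I_n|/n\to1$. For any step functions $\mathbf g:\mathcal X\to\Omega$ and $\mathbf t:\mathcal X\to[0,\infty)^K$, there are votes $\mathbf f^n$ of weight at most*

$$n\,\mathbb E\sum_{c\ne Y}t_c(X)+o(n)$$

*such that $f^n_c(X_i)=g_c(X_i)-Kt_c(X_i)$ for all $i\le n$ and $c\ne Y_i$.*

**Proof.** For large $n$, both functions are constant on the cubes of $\Pi_k$. For $Q\in\Pi_k$ put

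$$e_{Q,j}=I_{Q^j}-\frac1{K-1}I_{Q\setminus Q^j},\qquad\text{so that}\quad\sum_je_{Q,j}=0 .$$

Give the four sets in (5) the labels $y,c,a,b$, and average over $a\ne c$ and over all $b$. This shows that

$$(T(y)-T(c))I_A+T(c)e_{Q,j}\in\mathcal F_1 .$$

For each $i\in\mathcal I_n$ and $c\ne Y_i$, take this vote with $A=A_n(X_i)$, $y=Y_i$ and weight $t_c(X_i)$. By (2), the total weight satisfies the stated bound. The first terms produce the required corrections at the points indexed by $\mathcal I_n$, and vanish at the other sample points.

The second terms sum to

$$\sum_{Q,j,y}n_{Q,j,y}\;e_{Q,j}\sum_{c\ne y}t_c(Q)T(c),\tag{8}$$

where $n_{Q,j,y}$ counts the $i\in\mathcal I_n$ with $X_i\in Q^j$ and $Y_i=y$. Subtracting $nP(Q,y)/K$ from $n_{Q,j,y}$ does not change (8). Moreover,

$$\sum_{Q,j,y}|P(Q^j,y)-P(Q,y)/K|\to0 .$$

This is immediate for uniformly continuous joint densities, and follows for all densities by $L^1$ approximation. By (2), we obtain $\sum_{Q,j,y}|n_{Q,j,y}-nP(Q,y)/K|=o(n)$. Lemma 3.1(b) therefore cancels (8) with additional weight $o(n)$.

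Each of the remaining $o(n)$ sample points lies in a cube containing no other sample point, so it can be corrected with bounded weight. Adding $\mathbf g$ also takes bounded weight. ■

We can now state the first main result.

**Theorem 3.4** *Let $K\ge2$ and let $\mathcal H$ be the class defined by (5).*

*(i) If a deterministic sequence satisfies $\lambda_n\to\infty$ and $\lambda_n/n\to0$, then $\mathcal R(C(\hat{\mathbf f}_n))\to\mathcal R^*$ almost surely for every distribution.*

*(ii) If $\mu$ has a density, then with probability one all of the following hold.*

- *For every sequence $\lambda_n\to\infty$ and every choice of minimizers in (1), $\mathcal R(C(\hat{\mathbf f}_n))\to\mathcal R^*$.*
- *The maximum margin is positive for all $n$, and $1/(n\gamma_n)\to\mathcal R^*$.*
- *For every sequence of votes with $\gamma(\mathbf f^n)/\gamma_n\to1$, $\mathcal R(C(\mathbf f^n))\to\mathcal R^*$.*

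**Proof.** We start with (ii). Almost every sample sequence satisfies the hypotheses of Lemma 3.3. Fix one, so that the rest of the argument is deterministic.

The inputs are distinct, so $\gamma_n>0$ by Lemma 3.1(b). For a step classifier $h$, apply Lemma 3.3 with $\mathbf g=T(h)$ and $t_c=I_{\{h=c\}}$. It gives a vote of weight at most $n\mathcal R(h)+o(n)$ whose components for all wrong labels equal $-1$ on the sample. By Lemma 3.1(c),

$$\limsup 1/(n\gamma_n)\le\mathcal R^* .$$

Suppose $\gamma(\mathbf f^n)/\gamma_n\to1$. Rescale $\mathbf f^n$ to weight $1/\gamma(\mathbf f^n)$, so that $f^n_c(X_i)\le-1$ for $c\ne Y_i$. With $\mathbf g^n$ from Lemma 3.2,

$$S_n(\omega,\mathbf g^n)\le\delta_n(\mathbf f^n,\mathbf g^n)\le\frac{K}{n\gamma(\mathbf f^n)}\le K\mathcal R^*+o(1).$$

The weights are $O(n)$, so $\mathbf f^n-\mathbf g^n\to0$ in measure. Since $\mathcal E^*_\omega=K\mathcal R^*$, the two parts of Lemma 2.3 give the second and third assertions.

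Now let $\lambda_n\to\infty$, and let $\mathbf g^n$ be associated with $\hat{\mathbf f}_n$ by Lemma 3.2. Since $1/(n\gamma_n)\to\mathcal R^*$, every subsequence has a further subsequence in one of the following cases. It suffices to prove convergence in each.

*Case 1: $\lambda_n/n\to0$.* By (6), $\delta_n(\hat{\mathbf f}_n,\mathbf g^n)\to0$ and $\hat{\mathbf f}_n-\mathbf g^n\to0$ in measure. Each $\Omega$-valued step function eventually belongs to $\mathcal F_{\lambda_n}$, so $\limsup\mathcal E_n(\hat{\mathbf f}_n)\le\mathcal E^*_\psi$. Choose $\kappa_n\to\infty$ with $\kappa_n\delta_n(\hat{\mathbf f}_n,\mathbf g^n)\to0$. By (4), Lemma 2.3 applies with $\chi_n=\psi_{\kappa_n}$ and $\chi=\psi$.

*Case 2: $M_n:=\lambda_n\gamma_n\to\infty$.* Comparison with a maximum margin vote gives $\mathcal E_n(\hat{\mathbf f}_n)\le(K-1)\phi(M_n)$. By (3), (4) and (6),

$$S_n(\omega,\mathbf g^n/M_n)\le\frac{(K-1)\phi(M_n)}{M_n|\phi'(M_n)|}+\frac K{n\gamma_n}\to K\mathcal R^* .$$

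Also $(\hat{\mathbf f}_n-\mathbf g^n)/M_n\to0$ in measure, since $\lambda_n/(nM_n)$ is bounded. Apply Lemma 2.3 to $\hat{\mathbf f}_n/M_n$.

*Case 3: $\lambda_n/n\to\rho\in(0,\infty)$ and $\mathcal R^*>0$.* For $s\ge0$ define

$$\Phi(s)=\inf\Big\{\mathbb E\sum_{c\ne Y}\psi\big(g_c(X)-Kt_c(X)\big):\ \mathbb E\sum_{c\ne Y}t_c(X)\le s\Big\},$$

where $\mathbf g,\mathbf t$ range over the step functions of Lemma 3.3. The function $\Phi$ is finite, convex and nonincreasing, and tends to zero at infinity. Minimizing first over $\mathbf t$ and using Lemma 3.1(c), we find

$$\inf_{s\ge0}\{\Phi(s)+\kappa Ks\}=\mathcal E^*_{\psi_\kappa},\qquad\kappa>0.\tag{9}$$

By (3) and (9), $\Phi(\rho)\ge K|\phi'(M)|(M\mathcal R^*-\rho)$, which is positive for large $M$. A supporting line to $\Phi$ at $\rho$ therefore has a negative slope, say $-\kappa K$. For this $\kappa$, the infimum in (9) is attained at $\rho$.

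Lemma 3.3 gives $\limsup\mathcal E_n(\hat{\mathbf f}_n)\le\Phi(s)$ for every $s<\rho$, and $\Phi$ is continuous at $\rho$. Thus (4) and (6) yield

$$\limsup S_n(\psi_\kappa,\mathbf g^n)\le\Phi(\rho)+\kappa K\rho=\mathcal E^*_{\psi_\kappa}.$$

Since $\hat{\mathbf f}_n-\mathbf g^n\to0$ in measure, Lemma 2.3 applies. This proves (ii).

For (i) we use different partitions. Choose integers $m_n$ with $\lambda_n/m_n\to0$ and $m_n/n\to0$. Using quantiles in the order of Lemma 3.1(a), divide $\mathcal X$ into at most $2m_n$ intervals, each a singleton or of measure at most $1/m_n$. Let $\mathcal D_n$ be the common refinement with $\Pi_{k_n}$, where $k_n\to\infty$ so slowly that $|\Pi_{k_n}|=o(n)$. Both partitions consist of intervals, so $|\mathcal D_n|=o(n)$.

By (2), we can discard $o(n)$ observations so that each cell $D$ retains at most $n\mu(D)$ of them. Let $\mathcal I_n$ index those retained. On each cell, let $\mathbf g^n$ equal the value of $\hat{\mathbf f}_n$ at one point of that cell. A voter is nonconstant on at most six cells, each of measure at most $1/m_n$. Therefore $\delta_n(\hat{\mathbf f}_n,\mathbf g^n)$ and $\int\|\hat{\mathbf f}_n-\mathbf g^n\|_\infty d\mu$ are both at most $6K\lambda_n/m_n$. The argument of Case 1 now applies. ■

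**Example 3.5** Let $K=2$. With an exact base learner, the algorithm AdaBoost$^*_\nu$ of Rätsch and Warmuth (2005) returns a vote of margin at least $\gamma_n-\nu$. Take $\nu=n^{-2}$ and the class (5). Whenever $\mu$ has a density, its training error is eventually zero and its true error tends to $\mathcal R^*$, almost surely.

**Remark 3.6** Every nonatomic Borel probability measure $\nu$ on $\mathbb R^d$ is Borel isomorphic to Lebesgue measure on the unit interval (Kechris, 1995, Theorem 17.41). Transporting the class (5) gives a class of VC dimension at most seven for which (ii) holds whenever $\mu\ll\nu$. Thus no single distribution with nonatomic marginal defeats all VC classes.

## 4. Necessity of Regularization for Universal Consistency

In this section $K=2$ and the labels are $\pm1$. A vote is identified with the real function $f=\sum_j\beta_jh_j$, so that $\mathcal E_n(f)=n^{-1}\sum_i\phi(Y_if(X_i))$. The base class is now arbitrary, subject to the following condition.

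**Assumption 4.1** *The set $\mathcal X$ is uncountable and Borel. The class $\mathcal H$ is closed under negation and has VC dimension at most $V$, where $V\ge2$. It has the form $\{h_\theta\}$, where $\theta$ ranges over a Polish space and $(\theta,x)\mapsto h_\theta(x)$ is Borel.*

The last requirement concerns only measurability, and every countable class of Borel classifiers satisfies it.

We shall find sets of points on which $\mathcal H$ behaves like a class of piecewise constant functions on several lines. There a long run of noisy labels forces the vote to follow the noise between sample points.

The *trace* of a class on a tuple of points is its set of restrictions to that tuple. A class *splits* a set $U$ if one of its members takes each value uncountably often on $U$. The next lemma adapts Shelah's argument for extracting an order from a binary tree (see Hodges, 1997).

**Lemma 4.2** *Suppose $\mathcal H$ splits every uncountable Borel set. Then each such set contains distinct points $x_1,x_2,\dots$ such that, for every $t\ge1$, some $h\in\mathcal H$ equals $-1$ at $x_1,\dots,x_t$ and $+1$ at all later points.*

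**Proof.** We construct classes $\mathcal H_t$ and uncountable Borel sets $U_t$ such that $\mathcal H_t$ splits every uncountable Borel subset of $U_t$. Start with $\mathcal H$ and the given set.

Choose $x_t\in U_t$ and put $\mathcal H^\pm=\{h\in\mathcal H_t:h(x_t)=\pm1\}$. If $\mathcal H^+$ splits every uncountable Borel subset of $U_t$, let $s_t=1$ and $U'=U_t$. Otherwise let $s_t=-1$, and let $U'$ be an uncountable Borel subset that $\mathcal H^+$ does not split. In either case, $\mathcal H_{t+1}:=\mathcal H^{s_t}$ splits every uncountable Borel subset of $U'$. Choose $h_t\in\mathcal H_{t+1}$ that splits $U'$, and set $U_{t+1}=U'\cap\{h_t=-s_t\}$.

Then $h_t(x_l)=s_l$ for $l\le t$, and $h_t(x_l)=-s_t$ for $l>t$. Pass to a subsequence on which $s_t$ is constant, and negate the classifiers if necessary. ■

Let $L=\{1,\dots,N\}\times\mathbb R$, viewed as $N$ lines placed one after another. The following construction is the extraction of mutually indiscernible sequences in model theory (see Simon, 2015). It matters below that the bound in (c) does not depend on $N$.

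**Lemma 4.3** *Suppose $\mathcal H$ splits every uncountable Borel set, and let $U_1,\dots,U_N$ be disjoint uncountable Borel sets. There is a class $\mathcal G$ of functions $L\to\{\pm1\}$ with these properties.*

*(a) It is closed under negation and under increasing bijections applied separately to each line.*

*(b) For each $m$ there are distinct points $x_{k,t}\in U_k$, for $k\le N$ and $t\le m$, on which the trace of $\mathcal H$ equals the trace of $\mathcal G$ on the points $(k,t)$.*

*(c) Each member has at most $V$ discontinuities in total.*

*(d) The indicator of each interval $\{k\}\times[s,t)$ is half the difference of two members.*

**Proof.** Arrange the sequences supplied by Lemma 4.2 in $N$ rows. An *$s$-array* consists of $s$ points from each row, in increasing order. Color each $s$-array by the trace of $\mathcal H$ on it.

The product Ramsey theorem (Graham et al., 1990) states that, for any finite coloring of the $s$-arrays of sufficiently long rows, there are subrows of any prescribed length whose $s$-arrays all have the same color. Applying it repeatedly, we obtain for each $m$ subrows of length $m$ on which this holds for every $s\le m$. Along a diagonal subsequence of $m$, the common color for each $s$ is eventually a fixed trace $\tau_s$. For $s'>s$, the restriction of $\tau_{s'}$ to any $s$-array is exactly $\tau_s$.

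Let $\mathcal G$ consist of the functions on $L$ whose restriction to every $s$-array belongs to $\tau_s$, for all $s$. By compactness of $\{\pm1\}^L$, its trace on each $s$-array is all of $\tau_s$. This proves (a) and (b).

If a member had $V+1$ discontinuities, there would be $V+1$ disjoint intervals on each of which it takes both values. By (a), $\mathcal G$ would shatter $V+1$ points. By (a) and (b), so would $\mathcal H$. This proves (c).

By Lemma 4.2 and compactness, some member equals $-1$ on $\{k\}\times(-\infty,0)$ and $+1$ on $\{k\}\times[0,\infty)$. Translate line $k$ by $s$ and by $t$, leaving the other lines fixed, and subtract. This proves (d). ■

Consider points $z_1<\dots<z_n$ of $L$, with labels $y_i$ and weights $\alpha_i\ge0$. Define

$$G(g)=\sum_i\alpha_iy_ig(z_i),\qquad\Delta=\max_{g\in\mathcal G}G(g).$$

By (a) and (d), every interval $B$ contained in one line satisfies

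$$\Big|\sum_{z_i\in B}\alpha_iy_i\Big|\le\Delta.\tag{10}$$

In particular, $\alpha_i\le\Delta$. A *gap* is an interval $[z_i,z_{i+1}]$ contained in one line.

**Lemma 4.4** *Let $0<a\le1$ and $0<\varepsilon<a/(32V+48)$. Let $\ell\ge2/\varepsilon$ be even, and let $r\ge8/a$ be an integer. There is $b=b(V,a,\varepsilon,r)\in(0,1)$ such that the following holds for $n\ge N/b$.*

*Suppose $\Delta>0$ and $\sum_i\alpha_i\ge an\Delta$. Suppose also that at most $an/(16r)$ of the first $\lfloor n/r\rfloor$ consecutive groups of $r$ labels lack a run of $\ell$ negative labels. Then there are at least $bn$ disjoint gaps $[z_i,z_{i+1}]$ such that, for each of them,*

- *$y_i=y_{i+1}=-1$ and $\alpha_i+\alpha_{i+1}\le\varepsilon\Delta$;*
- *the functions $g\in\mathcal G$ with $G(g)\ge(1-\varepsilon)\Delta$ are either all nondecreasing or all nonincreasing on the gap.*

**Proof.** Normalize to $\Delta=1$. On each line, a member of $\mathcal G$ is a constant plus $2\sum_l\theta_l(\cdot-p_l)$. Here the $p_l$ are its discontinuities, and each $\theta_l$ has one of six types:

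$$\pm I_{(0,\infty)},\qquad\pm I_{[0,\infty)},\qquad\pm I_{\{0\}}.$$

The first four are upward or downward *jumps*, and the last two are *spikes*. Put $v_\theta(p)=\sum_i\alpha_iy_i\theta(z_i-p)$, summing over the line containing $p$. By (10), $|v_\theta|\le1$. By Lemma 4.3(a), discontinuities may be moved within a line as long as their order is preserved. Such a move changes $G$ by twice the change in $\sum_lv_{\theta_l}(p_l)$.

We first select a scale. Set

$$J=\lceil96V/(a\varepsilon)\rceil,\qquad r_j=rV^j\quad(0\le j\le J),\qquad b=a/(16r_J).$$

Let $n'$ be the largest multiple of $r_J$ not exceeding $n$. Since $Nr_J\le an/16$, we have $n'\ge n/2$ and $\sum_{i\le n'}\alpha_i\ge3an'/4$.

Choose points $\xi_0<z_1<\xi_1<\dots<z_n<\xi_n$. The *windows* of level $j$ are the intervals $[\xi_{lr_j},\xi_{(l+1)r_j})$ with $0\le l<n'/r_j$. Each window of positive level consists of $V$ subwindows of the preceding level.

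Let $m_j$ be the average of $\sum_\theta\max_Bv_\theta$ over the windows $B$ of level $j$. These numbers are nondecreasing and lie in $[-6,6]$. Fix $j\ge1$ with $m_j-m_{j-1}\le12/J$. Call a window $B$ of this level *good* if:

1. the average of $\alpha_i$ in $B$ is at least $a/4$;
2. $\max_{B'}v_\theta\ge\max_Bv_\theta-\varepsilon$ for every type $\theta$ and each of its $V$ subwindows $B'$;
3. it contains a run of $\ell$ negative labels;
4. it is contained in one line.

Since $\alpha_i\le1$, a fraction at least $a/2$ of the windows satisfy condition 1. Condition 2 fails on a fraction at most $12V/(J\varepsilon)\le a/8$. Condition 3 fails on a fraction at most $a/8$ by hypothesis. Condition 4 fails on a fraction at most $Nr_J/n'\le a/8$. There are therefore at least $an'/(8r_J)\ge bn$ good windows. We find one gap in each.

Let $B$ be good and $G(g)\ge1-\varepsilon$. The function $g$ has at most $V$ discontinuities in $B$. Move the $l$-th of them to a best position for its type in the $l$-th subwindow. This preserves their order and increases $G$ by at most $\varepsilon$. By condition 2, every original discontinuity $p\in B$, of type $\theta$, must therefore satisfy

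$$v_\theta(p)\ge\max_Bv_\theta-(V+1)\varepsilon.\tag{11}$$

By condition 1 and (10), each label carries weight at least $(ar_j/4-1)/2\ge ar_j/16$ in $B$. So $B$ contains a point of each label with weight at least $a/16$. Hence $\max_Bv_\theta\ge a/16$ for both spikes. Placing jumps on the two sides of such a point also shows that

$$\max_Bv_\theta+\max_Bv_{\theta'}\ge a/16$$

for every upward type $\theta$ and downward type $\theta'$.

By (10), the run in condition 3 has total weight at most one. It thus contains adjacent points with $\alpha_i+\alpha_{i+1}\le2/\ell\le\varepsilon$. In their gap, a spike has value at most $\varepsilon$. An upward jump and a downward jump in this gap have values summing to at most $\varepsilon$.

Since $a/16>(2V+3)\varepsilon$, inequality (11) excludes spikes from the gap. It also prevents jumps of both directions from occurring there, even in two different functions with $G\ge1-\varepsilon$. The required monotonicity follows. ■

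We now prove the second main result.

**Theorem 4.5** *Suppose Assumption 4.1 holds. Let $\rho>0$, and let $\mathcal N$ be an infinite set of positive integers. There are a distribution with nonatomic marginal and constants $c,\eta>0$ such that, for infinitely many $n\in\mathcal N$, with probability at least $1/2$,*

$$\mathcal R(C(f))\ge\mathcal R^*+c$$

*holds simultaneously for every minimizer $f$ of $\mathcal E_n$ over any $\mathcal F_\lambda$ with $\lambda\ge\rho n$, and for every vote with $\gamma(f)\ge(1-\eta)\gamma_n$.*

**Proof.** If some uncountable Borel set is not split, put a nonatomic measure on it. Every vote is then constant almost everywhere. Deterministic labels with equal class probabilities prove the claim. We may therefore assume that every uncountable Borel set is split.

We take $Y$ independent of $X$, with $\mathbb P\{Y=-1\}=1/3$. The excess error of $f$ is then at least $\mu\{f<0\}/3$.

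*Step 1: constants.* By Assumption 2.1, there is $c_\phi$ such that

$$u|\phi'(u)|\le c_\phi u_0|\phi'(u_0)|,\qquad u\ge u_0\ge1.\tag{12}$$

Put $c_0=\max\{12V,1/\rho\}$ and $a=1/((1+12c_\phi)c_0)$. Choose $\varepsilon$ and $\ell$ as in Lemma 4.4, with $\varepsilon\phi(0)/\rho<|\phi'(0)|$. Choose $r\ge8/a$ so that $r$ independent labels lack a negative run of length $\ell$ with probability at most $a/128$. Take $b$ from that lemma, and put $\eta=b\varepsilon/(16V)$. None of these constants depends on $N$.

*Step 2: the marginal.* The set $\mathcal X$ contains a Cantor set. On each finite power of it, the tuples on which $\mathcal H$ realizes a given pattern form an analytic set. The trace map is therefore Baire measurable, and hence continuous on a comeager set.

We use the Kuratowski–Mycielski theorem (Kechris, 1995, Theorem 19.1). Given a comeager subset of each finite power of a nonempty perfect Polish space, it provides a Cantor set all of whose tuples of distinct points belong to these subsets. We thus obtain a Cantor set $\Gamma\subseteq\mathcal X$ on whose tuples of distinct points the trace is locally constant.We refine $\Gamma$ in stages, starting with $\Gamma$ itself. Suppose the current stage consists of disjoint nonempty clopen subsets $U_1,\dots,U_N$ of $\Gamma$. Choose $n\in\mathcal N$ larger than all previous choices and sufficiently large in terms of $N$ and $b$. Put $m=8n^2$, and take $\mathcal G$ and the points $x_{k,t}$ from Lemma 4.3. Choose disjoint clopen neighborhoods $U_{k,t}\subseteq U_k$ so small that every selection of one point from each has the same trace. These $Nm$ sets form the next stage.

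By compactness, some probability measure $\mu$ on $\Gamma$ divides its mass equally among the sets of each stage. It is nonatomic. Fix a stage and its sample size $n$. Call $(k,t)\in L$ the *position* of a point of $U_{k,t}$. On points with distinct positions, the trace of $\mathcal H$ equals the trace of $\mathcal G$ on those positions.

*Step 3: a typical sample.* The sample positions are independent and uniform on $Nm$ values. Number the sample in order of position, writing $z_i$ for the positions and $y_i$ for the labels. Each of the following events fails with probability at most $1/8$.

- The positions are distinct.
- The hypothesis on runs in Lemma 4.4 holds.
- At least $n/6$ of the pairs $(z_{2l-1},z_{2l})$ lie on one line and have different labels.
- At most $bn/2$ pairs on a common line have fewer than $bNm/(32n)$ positions strictly between them.

The first bound is a union bound, and the second is Markov's inequality. For the third, a pair has different labels with probability $4/9$, and fewer than $N$ pairs meet two lines, so the law of large numbers applies. For the fourth, the expected number of such pairs is at most $bn/32+1\le bn/16$. Assume from now on that all four events occur.

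Let $f\in\mathcal F_\lambda$ and $u_i=y_if(X_i)$. By Lemma 4.3(c), each voter separates at most $V$ of the pairs in the third event. The differences $|f(X_{2l})-f(X_{2l-1})|$ over these pairs therefore sum to at most $2V\lambda$. Each difference is at least $u_{2l-1}+u_{2l}$. Consequently,

$$|\{i:u_i\le12V\lambda/n\}|\ge n/12.\tag{13}$$

*Step 4: minimizers.* Let $f$ minimize $\mathcal E_n$ over $\mathcal F_\lambda$, where $\lambda\ge\rho n$, and put $\alpha_i=|\phi'(u_i)|>0$. By (10), $\Delta>0$. The first-order optimality condition says that every voter of $f$ maximizes $G$. Since $u|\phi'(u)|\le\phi(0)$ by convexity,

$$\lambda\Delta=\sum_i\alpha_iu_i\le n\phi(0),\qquad\text{so}\quad\Delta\le\phi(0)/\rho .$$

Set $u_0=c_0\lambda/n\ge1$. By (13), $\sum_i\alpha_i\ge n|\phi'(u_0)|/12$. Separating the terms with $u_i>u_0$ and using (12), we get

$$\lambda\Delta\le u_0\sum_i\alpha_i+nc_\phi u_0|\phi'(u_0)|\le(1+12c_\phi)u_0\sum_i\alpha_i .$$

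Thus $\sum_i\alpha_i\ge an\Delta$, and Lemma 4.4 supplies $bn$ gaps.

At each endpoint of such a gap, $\alpha_i\le\varepsilon\Delta<|\phi'(0)|$. Hence $u_i>0$, that is, $f(X_i)<0$. Now let $x$ have a position strictly inside the gap. On the sample together with $x$, each voter agrees with a maximizer of $G$ in $\mathcal G$. These maximizers are monotone in a common direction on the gap, so

$$f(x)\le\max\{f(X_i),f(X_{i+1})\}<0 .$$

By the fourth event, at least $bn/2$ of the gaps each contain mass at least $b/(32n)$ in their interiors. Therefore $\mu\{f<0\}\ge b^2/64$.

*Step 5: nearly maximal margins.* The minimax theorem gives a probability vector $\alpha$ with $\Delta=\gamma_n$. By (10) and (13),

$$1/n\le\gamma_n\le12V/n .$$

Thus Lemma 4.4 applies again. Let $f\in\mathcal F_1$ have margin at least $(1-\eta)\gamma_n$. Its voters with $G<(1-\varepsilon)\Delta$ have total weight at most $\eta/\varepsilon$. Call them exceptional.

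For each selected gap, consider its two sample points and all points with positions between them. Let $w$ be the weight of the exceptional voters that are nonconstant on this set. A voter is nonconstant on at most $V$ such sets: choose a witness for each and apply Lemma 4.3(c). Hence at most $4Vn\eta/\varepsilon=bn/4$ gaps have $w\ge1/(4n)$.

On every other selected gap, monotonicity of the remaining voters gives $f(x)\le-\gamma_n/2+2w<0$. At least $bn/4$ of these gaps have mass at least $b/(32n)$. Thus $\mu\{f<0\}\ge b^2/128$, and the theorem holds with $c=b^2/384$. ■

Together, the two theorems determine which schedules can give universal consistency.

**Corollary 4.6** *Let $K=2$ and $\mathcal X=[0,1)^d$, and let $\lambda_n$ be a deterministic positive sequence. There exist a class satisfying Assumption 4.1 and a choice of minimizers in (1) such that $\mathbb E\mathcal R(C(\hat{\mathbf f}_n))\to\mathcal R^*$ for every distribution if and only if*

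$$\lambda_n\to\infty\qquad\text{and}\qquad\lambda_n/n\to0 .$$

**Proof.** Sufficiency follows from Theorem 3.4(i). Theorem 4.5, with $\mathcal N=\{n:\lambda_n\ge\rho n\}$, shows that the second condition is necessary.

Suppose $\lambda_n\le\lambda$ infinitely often. Choose $V+1$ points with deterministic labels that no member of $\mathcal H$ realizes, and give the $j$-th point mass proportional to $\tau^j$. The weights $\alpha_i$ of Step 4 lie between $|\phi'(\lambda)|$ and $|\phi'(-\lambda)|$. For small $\tau$, almost surely for all large such $n$, the total weight at each point exceeds that at all later points together. Different sign patterns then give different values of $G$. All voters of a minimizer therefore agree on the $V+1$ points, and the vote misclassifies one of them. Since $\mathcal R^*=0$, consistency fails. ■

## References

N. Alon, A. Gonen, E. Hazan and S. Moran. Boosting simple learners. *TheoretiCS*, 2, 2023.

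P. L. Bartlett and M. Traskin. AdaBoost is consistent. *Journal of Machine Learning Research*, 8:2347–2368, 2007.

L. Breiman. Population theory for boosting ensembles. *Annals of Statistics*, 32:1–11, 2004.

D. R. Chen and T. Sun. Consistency of multiclass empirical risk minimization methods based on convex loss. *Journal of Machine Learning Research*, 7:2435–2447, 2006.

A. da Cunha, K. G. Larsen and L.-Y. Zou. Boosting and the expressive power of simple weak learners via the γ-VC dimension. arXiv:2610.10383, 2026.

L. Devroye, L. Györfi and A. Krzyżak. The Hilbert kernel regression estimate. *Journal of Multivariate Analysis*, 65:209–227, 1998.

Y. Freund and R. E. Schapire. Large margin classification using the perceptron algorithm. *Machine Learning*, 37:277–296, 1999.

R. L. Graham, B. L. Rothschild and J. H. Spencer. *Ramsey Theory*, second edition. Wiley, 1990.

M. Haas, D. Holzmüller, U. von Luxburg and I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. In *Advances in Neural Information Processing Systems*, 2023.

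W. Hodges. *A Shorter Model Theory*. Cambridge University Press, 1997.

Z. Ji, J. D. Li and M. Telgarsky. Early-stopped neural networks are consistent. In *Advances in Neural Information Processing Systems*, 2021.

W. Jiang. On weak base hypotheses and their implications for boosting regression and classification. *Annals of Statistics*, 30:51–73, 2002.

A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

Y. Lee, Y. Lin and G. Wahba. Multicategory support vector machines. *Journal of the American Statistical Association*, 99:67–81, 2004.

T. Liang and P. Sur. A precise high-dimensional asymptotic theory for boosting and minimum-ℓ1-norm interpolated classifiers. *Annals of Statistics*, 50:1669–1695, 2022.

G. Lugosi and N. Vayatis. On the Bayes-risk consistency of regularized boosting methods. *Annals of Statistics*, 32:30–55, 2004.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press, 1989.

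A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. In *Conference on Learning Theory*, 2019.

G. Rätsch and M. K. Warmuth. Efficient margin maximizing with boosting. *Journal of Machine Learning Research*, 6:2131–2152, 2005.

S. Rosset, J. Zhu and T. Hastie. Boosting as a regularized path to a maximum margin classifier. *Journal of Machine Learning Research*, 5:941–973, 2004.

O. Shamir. The implicit bias of benign overfitting. In *Conference on Learning Theory*, 2022.

P. Simon. *A Guide to NIP Theories*. Cambridge University Press, 2015.

Y. Su, J. Li and Y. Liu. When does ℓ2-boosting overfit benignly? High-dimensional risk asymptotics and the ℓ1 implicit bias. arXiv:2605.06314, 2026.

A. Tewari and P. L. Bartlett. On the consistency of multiclass classification methods. *Journal of Machine Learning Research*, 8:1007–1025, 2007.

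A. J. Wyner, M. Olson, J. Bleich and D. Mease. Explaining the success of AdaBoost and random forests as interpolating classifiers. *Journal of Machine Learning Research*, 18(48):1–33, 2017.

T. Zhang. Statistical analysis of some multi-category large margin classification methods. *Journal of Machine Learning Research*, 5:1225–1251, 2004.

T. Zhang and B. Yu. Boosting with early stopping: convergence and consistency. *Annals of Statistics*, 33:1538–1579, 2005.
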